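\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Two Columns Make $k$-Anonymity\\ Hard to Approximate below $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous if each of its rows occurs at least $k$ times.
Minimizing the number of entries suppressed to reach this condition is known
to be APX-hard for tables with three columns, with an explicit factor of
$6238/6237$, and is easy for one column. We show that hardness starts at two
columns. The two-column problem is APX-hard for every fixed $k\ge3$. When $k$
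is part of the input, it is NP-hard to approximate within any factor below
$4-2\sqrt2>1.17$, and the recent factor-two hardness of Vertex Cover raises
this bound to $4/3$. We complement this with a $3/2$-approximation algorithm.
We also determine how small the alphabet size $\sigma$ and the number $m\ge2$
of columns can be simultaneously. For every $k\ge3$, tables with $n$ rows are
hard to approximate as soon as $\sigma^m=n^{\Omega(1)}$, and can be anonymized
optimally in subexponential time when $\sigma^m=n^{o(1)}$.
\end{abstract}

\section{Introduction}

Deleting names from a table of personal records does not hide the people
behind it, because a few ordinary attributes often single out one person.
The $k$-anonymity model of Samarati and Sweeney \cite{SS,Sw} prevents this by
suppressing entries until every record coincides with $k-1$ others. Since
each suppression destroys information, one wants to use as few as possible.

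Meyerson and Williams \cite{MW} proved that this optimization problem is
NP-hard. It can be approximated within $O(k)$ \cite{Agg}, within $O(\log k)$
for fixed $k$ \cite{GT,PS}, and within the number $m$ of columns \cite{LY}.
It is solvable in polynomial time if $k=2$ \cite{BW} or $m=1$ \cite{LY}.
Bonizzoni, Della Vedova and Dondi \cite{BDD} gave the first inapproximability
results: the problem is APX-hard for $k=4$ and eight columns, and also for
$k=3$ and a binary alphabet, with linearly many columns. Among the later
results for few columns \cite{Ber,BW,CPS}, two concern three columns. Beretta
et al.\ \cite{Ber} proved APX-hardness for $k=3$, and Chakaravarthy, Pandit
and Sabharwal \cite{CPS} obtained the explicit factor $6238/6237$ for $k=7$.
To our knowledge, even NP-hardness was open for two columns.

In this paper we settle the two-column case, and we bring both restrictions
of \cite{BDD} to their limit.
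\begin{enumerate}
\item[(i)] With two columns and $k$ in the input, the problem is NP-hard to
approximate within any factor below $4/3$ (Theorem~\ref{thm:main}). This uses
the factor-two hardness of Vertex Cover, proved in a recent preprint
\cite{OAI} and previously under the Unique Games Conjecture \cite{KR}. From
refereed unconditional results alone, the same reduction gives
$4-2\sqrt2>1.17$.
\item[(ii)] With two columns, the problem is APX-hard for every fixed
$k\ge3$ (Theorem~\ref{thm:apx}). Neither parameter can be lowered unless
P${}={}$NP.
\item[(iii)] For every fixed $k\ge3$, tables with $n$ rows, $m\ge2$ columns
and $\sigma$ symbols are NP-hard to approximate within some constant whenever
$\sigma^m=n^{\Omega(1)}$ (Theorem~\ref{thm:shape}). In particular this holds
for binary tables with $O(\log n)$ columns.
\end{enumerate}
Two algorithms limit how far these results can be improved. The first has
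ratio $(m+1)/2$, improving the ratio $m$ of \cite{LY}. So the best ratio for
two columns lies between $4/3$ and $3/2$; we leave its exact value open. The
second algorithm is exact. It shows that two columns with unbounded domains
are needed in (ii), and that the condition in (iii) cannot be relaxed to
$\sigma^m=n^{o(1)}$ under the Exponential Time Hypothesis.

Section~\ref{sec:pre} fixes the notation and states the results that we use.
Sections~\ref{sec:main}, \ref{sec:apx} and \ref{sec:shape} prove (i), (ii)
and (iii), and Section~\ref{sec:alg} presents the algorithms.

\section{Preliminary Definitions}
\label{sec:pre}

A \emph{table} $R$ is a multiset of $n$ \emph{rows}, each a string of length
$m$ over an alphabet $\Sigma$. For $S\subseteq R$, let $d(S)$ be the number
of columns that are not constant on $S$. A \emph{clustering} $P$ is a
partition of $R$ into \emph{clusters}, and its \emph{cost} is
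$c(P)=\sum_{S\in P}|S|\,d(S)$.

\begin{Problem} $k$-Anonymity ($k$-AP).\\
\textbf{Input}: a table $R$ with at least $k$ rows.\\
\textbf{Output}: a clustering $P$ of $R$ whose clusters have at least $k$
rows each.\\
\textbf{Goal}: to minimize $c(P)$.
\end{Problem}

The minimum is denoted by $\opt(R)$. We write $k$-AP($m$) for the restriction
to $m$ columns, and AP($m$) for the same restriction when $k$ is part of the
input.

A \emph{pattern} is a string of length $m$ over $\Sigma\cup\{*\}$. It
\emph{matches} the rows that agree with it outside its $*$'s. Equivalently,
$k$-AP asks to assign each row to a matching pattern, so that every pattern
receives either no row or at least $k$ rows. Each row then pays the number of
$*$'s in its pattern.

In a table with two columns we regard the symbols of different columns as
distinct. The rows are then the edges of a bipartite multigraph. A cluster
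$S$ with $d(S)=1$ is a \emph{star}, and its unique common symbol is its
\emph{center}. A row is \emph{covered} if its cluster is a star.

\begin{Remark}
\label{rem:stars}
Let $R$ have two columns, and suppose that every row occurs fewer than $k$
times. Then no cluster of a solution has cost zero, so a solution that covers
$q$ rows costs $2n-q$.
\end{Remark}

Let $\tau(G)$ be the size of a minimum vertex cover of a simple graph
$G=(V,E)$. We use the following known results.

\begin{Proposition}
\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] \cite{KMS1,DKKMS,KMS2} For every $\varepsilon>0$ it is NP-hard to
distinguish $\tau(G)\le(1/\sqrt2+\varepsilon)|V|$ from
$\tau(G)\ge(1-\varepsilon)|V|$.
\item[(b)] \cite{OAI} Minimum Vertex Cover is NP-hard to approximate within
any fixed factor below $2$.
\item[(c)] \cite{NT} Given $G$, one can find in polynomial time an induced
subgraph $G'=(V',E')$ with $\tau(G')\ge|V'|/2$, such that any $r$-approximate
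vertex cover of $G'$ extends in polynomial time to an $r$-approximate vertex
cover of $G$.
\item[(d)] \cite{AK} Minimum Vertex Cover is APX-hard on cubic graphs.
\item[(e)] \cite{Fe} There is $\varepsilon_0>0$ for which the following is
NP-hard. Given a 3-CNF formula in which each variable occurs in five clauses,
distinguish the case that it is satisfiable from the case that every
assignment falsifies at least an $\varepsilon_0$ fraction of the clauses.
\end{enumerate}
\end{Proposition}

\section{Inapproximability of AP(2)}
\label{sec:main}

In this section we turn an approximation algorithm for AP(2) into one for
Minimum Vertex Cover. As in the eight-column reduction of \cite{BDD}, every
vertex is associated with exactly $2k$ rows, so it can form two clusters only
by taking all the rows that it shares with its neighbors. The filler rows
below also come from that reduction.

We add two ingredients. First, a vertex has one symbol in each column, and a
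few rows containing both symbols tie them together. This lets a bipartite
multigraph encode an arbitrary graph. Second, the edges of a matching are
repeated almost $k$ times. This lowers the cost that all solutions have to
pay, and so widens the gap. That graphs with a perfect matching capture the
difficulty of beating the factor $2$ for Vertex Cover was observed in
\cite{CK}.

Let $G=(V,E)$ have maximum degree $h\ge1$, let $M$ be a maximal matching of
$G$, and let $k>2h$. Orient the edges of $G$ arbitrarily. Each $v\in V$ has a
symbol $a_v$ for the first column and a symbol $b_v$ for the second. A
\emph{fresh} symbol is one that occurs only once in the table. The table $R$
consists of the following rows.
\begin{itemize}
\item \emph{Edge rows.} For every edge $(u,v)$ there is a row $(a_u,b_v)$. If
the edge is in $M$, there are $k-2h$ further copies of this row.
\item \emph{Private rows.} Each symbol $a_v$ or $b_v$ occurs in at most
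$h+(k-2h)=k-h$ edge rows. We add rows pairing it with fresh symbols until it
occurs in exactly $k-h$ edge and private rows.
\item \emph{Link rows.} For every $v$ there are $2h$ copies of $(a_v,b_v)$.
\item \emph{Filler rows.} There are $k$ rows made of two fresh symbols each.
\end{itemize}
Every row occurs fewer than $k$ times, so Remark~\ref{rem:stars} applies.
Each of $a_v$ and $b_v$ occurs in exactly $k+h$ rows. The set $R_v$ of rows
containing $a_v$ or $b_v$ has size $2(k-h)+2h=2k$.

There are $Q=|E|+(k-2h)|M|\ge k|M|-h|V|$ edge rows, and each lies in exactly
two of the sets $R_v$. Hence $n=2k|V|-Q+k$. We define $K=2n-2k|V|$, and
observe that
\begin{equation}
\label{eq:K}
K=2k|V|-2Q+2k\le k\,(2|V|-2|M|)+2h|V|+2k .
\end{equation}

\begin{Lemma}
\label{lem:up}
$\opt(R)\le K+k\,\tau(G)$.
\end{Lemma}
\begin{proof}
Let $C$ be a minimum vertex cover. For $v\notin C$, split $R_v$ into two
stars of size $k$, with centers $a_v$ and $b_v$, by giving $h$ link rows to
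each. These sets $R_v$ are pairwise disjoint because $V\setminus C$ is
independent.

For $v\in C$, at least one of $a_v,b_v$ does not occur in the rows of an edge
of $M$. This symbol is in at most $h$ edge rows, so it has at least $k-2h$
private rows. Together with the $2h$ link rows of $v$, they form a star of
size at least $k$ that contains no edge row.

The remaining rows include the $k$ filler rows, and form one more cluster. At
least $2k|V|-k|C|$ rows are covered, so the cost is at most $K+k|C|$.
\end{proof}

\begin{Lemma}
\label{lem:down}
From any solution $P$ for $R$ we can compute in polynomial time a vertex
cover $C$ of $G$ with $c(P)\ge K+(k-h)|C|$.
\end{Lemma}
\begin{proof}
Call $v$ \emph{full} if both $a_v$ and $b_v$ are centers of stars of $P$.
These stars contain at least $2k$ rows in total, all of them in $R_v$. So if
$v$ is full, every row of $R_v$ lies in a star with center $a_v$ or $b_v$.
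Adjacent vertices share an edge row, and therefore cannot both be full. Thus
the set $C$ of vertices that are not full is a vertex cover.

A fresh symbol is never a center. The stars centered at $a_v$ or $b_v$
contain $2k$ rows if $v$ is full, and at most $k+h$ rows otherwise. Hence at
most $2k|V|-(k-h)|C|$ rows are covered, and Remark~\ref{rem:stars} gives the
claim.
\end{proof}

\begin{Lemma}
\label{lem:transfer}
Let $1\le\rho\le3/2$. From a solution for $R$ of cost at most
$\rho\cdot\opt(R)$ we can compute in polynomial time a vertex cover of $G$ of
size at most
\[
\tau(G)+\Bigl(2-\frac2\rho+\frac{2h}k\Bigr)|V|+1 .
\]
\end{Lemma}
\begin{proof}
By Lemmas~\ref{lem:up} and \ref{lem:down} we obtain a vertex cover $C$ with
\[
k|C|\le\rho k\,\tau(G)+(\rho-1)K+h|V| .
\]
Substituting \eqref{eq:K}, dividing by $k$ and using $\rho-1\le1/2$, we get
\[
|C|+(\rho-1)\cdot2|M|\le\rho\,\tau(G)+2(\rho-1)|V|+\frac{2h}k|V|+1 .
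\]
Since $M$ is maximal, its $2|M|$ endpoints are also a vertex cover. The
left-hand side is at least $\rho\min\{|C|,2|M|\}$, so the smaller of the two
covers satisfies the bound.
\end{proof}

\begin{Theorem}
\label{thm:main}
AP(2) is NP-hard to approximate within any fixed factor $\rho<4-2\sqrt2$. By
Proposition~\ref{prop:known}(b), the same holds for any fixed $\rho<4/3$.
\end{Theorem}
\begin{proof}
Suppose that we have a $\rho$-approximation algorithm. We apply the
construction with $k=|V|^2$, so that $R$ has polynomial size. By
Lemma~\ref{lem:transfer} we can find, in any graph, a vertex cover of size at
most
\begin{equation}
\label{eq:add}
\tau(G)+(2-2/\rho)|V|+3 .
\end{equation}
Graphs of bounded size can be solved exactly, so we may assume that $|V|$ is
large.

If $\rho<4-2\sqrt2$, then $1/\sqrt2+2-2/\rho<1$. Choose $\varepsilon>0$ with
$1/\sqrt2+2-2/\rho<1-3\varepsilon$. Whenever
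$\tau(G)\le(1/\sqrt2+\varepsilon)|V|$, the cover found has fewer than
$(1-\varepsilon)|V|$ vertices. This decides the problem in
Proposition~\ref{prop:known}(a).

Now let $\rho<4/3$. By Proposition~\ref{prop:known}(c) it suffices to
consider graphs with $|V|\le2\tau(G)$. For these graphs \eqref{eq:add} is at
most $(5-4/\rho)\tau(G)+3$. Since $5-4/\rho<2$ and $\tau(G)$ is large, we have
approximated Minimum Vertex Cover within a fixed factor below $2$.
\end{proof}

On graphs of bounded degree, a large constant $k$ already makes the term
$2h/k$ as small as we wish. Under the Unique Games Conjecture and randomized
reductions, every factor below $2$ is hard for Vertex Cover on graphs of some
bounded degree \cite{AKS}. In the same sense, therefore, every factor below
$4/3$ is hard for $k$-AP(2) for all sufficiently large fixed $k$.

\section{APX-hardness of $k$-AP(2)}
\label{sec:apx}

The previous reduction needs $k$ to be large compared with the degree. In
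this section we give an L-reduction from Minimum Vertex Cover on cubic graphs
that works for every fixed $k\ge3$.

Given a cubic graph $G=(V,E)$, we build a simple graph $\Gamma$. It has a
vertex $z_v$ for each $v\in V$ and a vertex $w_e$ for each $e\in E$. For each
endpoint $v$ of each edge $e$, it has a vertex $x_{v,e}$ adjacent to $z_v$
and $w_e$. We complete $\Gamma$ as follows.
\begin{itemize}
\item Attach $k-1$ leaves to each $w_e$.
\item For each $v$, attach one leaf to one of the three vertices $x_{v,e}$.
This leaf edge and the three edges $z_vx_{v,e}$ are the \emph{core edges} of
$v$.
\item Raise the degree of each $z_v$ and each $x_{v,e}$ to exactly $k$ by
joining it to new vertices, called \emph{anchors}. Each anchor receives $k$
leaves of its own, and so has degree $k+1$.
\item Add $k$ isolated edges.
\end{itemize}
The graph $\Gamma$ is bipartite, and its edges are the rows of a two-column
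table $R$ with $n=O(k^2|V|)$. The isolated edges are never covered. By
Remark~\ref{rem:stars}, a solution that leaves $t$ other edges uncovered
costs $n+k+t$.

\begin{Lemma}
\label{lem:apxup}
If $C$ is a vertex cover of $G$, then $R$ has a solution of cost $n+k+|C|$.
\end{Lemma}
\begin{proof}
For $v\in C$, take the star of all edges at $z_v$. For $v\notin C$, take the
three stars of all edges at the vertices $x_{v,e}$. Each anchor and each
$w_e$ has degree $k+1$ and has lost at most one edge, so its remaining edges
form a star of size at least $k$. What is left is one core edge for each
$v\in C$, together with the $k$ isolated edges. These form the last cluster.
\end{proof}

\begin{Lemma}
\label{lem:apxdown}
From a solution of cost $n+k+t$ we can compute in polynomial time a vertex
cover of $G$ of size at most $t$.
\end{Lemma}
\begin{proof}
A star whose center has degree $k$ contains all the edges at its center.
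Suppose that all four core edges of $v$ are covered. Then the vertex
$x_{v,e}$ that carries the leaf is a center, so $z_v$ is not a center.
Consequently all three vertices $x_{v,e}$ are centers. If this happens at
both endpoints of an edge $e$, then only $k-1$ edges remain at $w_e$, and the
leaf edges of $w_e$ are uncovered.

Select every $v$ with an uncovered core edge, and one endpoint of every $e$
such that $w_e$ has an uncovered leaf edge. This is a vertex cover, and each
selection is charged to a different uncovered edge.
\end{proof}

\begin{Theorem}
\label{thm:apx}
For every $k\ge3$, the problem $k$-AP(2) is APX-hard, even if all rows are
distinct.
\end{Theorem}
\begin{proof}
The two lemmas give $\opt(R)=n+k+\tau(G)$. This is $O(k^2)\,\tau(G)$, because
$\tau(G)\ge|V|/2$ in a cubic graph. A solution of cost $\opt(R)+j$ yields a
vertex cover of size at most $\tau(G)+j$. So we have an L-reduction, and
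Proposition~\ref{prop:known}(d) applies.
\end{proof}

\section{Inapproximability with Few Symbols and Few Columns}
\label{sec:shape}

In this section we trade symbols for columns, by replacing each symbol of a
two-column table with a codeword. Over a small alphabet the cost per row of a
star then grows with its size. We therefore need instances whose good
solutions use only stars of size exactly $k$.

Partitions into stars with three edges were shown to be NP-hard to find in
\cite{DF,BW}. Like Blocki and Williams \cite{BW}, we start from exactly-one
constraints. The next lemma provides in addition a gap, works for every
$k\ge3$, and is sound against larger stars.

\begin{Lemma}
\label{lem:gap}
For every $k\ge3$ there is $\delta\in(0,1)$ such that, given a simple
bipartite graph $\Gamma$ with $N$ edges, it is NP-hard to distinguish the
following cases.
\begin{enumerate}
\item[(Y)] The edges can be partitioned into stars with exactly $k$ edges.
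\item[(N)] Every family of edge-disjoint stars, each with at least $k$ edges,
leaves at least $\delta N$ edges uncovered.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take a formula as in Proposition~\ref{prop:known}(e). We first apply the
standard translation into \emph{constraints}, that is, sets of two or three
Boolean variables of which exactly one must be true. Introduce a variable for
each literal, and the constraint $\{l,\bar l\}$ for each complementary pair.
For a clause $l_1\vee l_2\vee l_3$, introduce new variables $g_1,\dots,g_4$
and the constraints
\[
\{\bar l_1,g_1,g_2\},\qquad\{l_2,g_2,g_3\},\qquad\{\bar l_3,g_3,g_4\}.
\]
For consistent values of the literals, these three constraints can be
satisfied if and only if the clause is true. So a satisfiable formula gives a
satisfiable system. An assignment that violates $t$ constraints gives an
assignment that falsifies at most $5t$ clauses. We list each constraint
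twice, so that every variable has between $2$ and $12$ occurrences.

For a variable with $p$ occurrences, $\Gamma$ contains a cycle
$x_1y_1x_2y_2\cdots x_py_p$, and the $i$-th occurrence owns $x_i$ and $y_i$.
For a constraint with $r\in\{2,3\}$ variables, $\Gamma$ contains $k-2$ copies
of each of the following two vertices:
\begin{itemize}
\item an \emph{upper} vertex, adjacent to the $r$ vertices $x_i$ owned by the
occurrences in the constraint, and to $k-r+1\ge1$ leaves of its own;
\item a \emph{lower} vertex, adjacent to the corresponding $r$ vertices
$y_i$, and to $k-1$ leaves of its own.
\end{itemize}
The graph is simple and bipartite, and every cycle vertex has degree $k$. The
number $N$ of edges is $O(k^2)$ times the number of clauses.

Given a satisfying assignment, take the stars of all edges at the vertices
$x_i$ of true variables and at the vertices $y_i$ of false variables. This
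covers the cycles. Each upper vertex is left with $(r-1)+(k-r+1)=k$ edges,
and each lower vertex with $1+(k-1)=k$ edges. Thus (Y) holds.

Conversely, consider edge-disjoint stars of size at least $k$ that leave $t$
edges uncovered. Two adjacent cycle vertices cannot both be centers. So if a
cycle is entirely covered, its centers are either exactly the $x_i$ or
exactly the $y_i$. Set the variable to true in the first case, and to false
in all other cases.

Consider a constraint whose leaf edges are all covered, and whose variables
have entirely covered cycles. Its upper vertices are centers, so at least
$r-1$ of its vertices $x_i$ are not centers, and at most one of its variables
is true. Its lower vertices are centers, so one of its vertices $y_i$ is not
a center, and at least one of its variables is true. The constraint is
therefore satisfied. It follows that at most $12t$ constraints are violated,
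and that some assignment falsifies at most $60t$ clauses. In the second case
of Proposition~\ref{prop:known}(e) this gives (N), with
$\delta=\Omega(\varepsilon_0/k^2)$.
\end{proof}

The codewords are obtained by a greedy argument of Gilbert--Varshamov type.

\begin{Lemma}
\label{lem:code}
For all $k\ge3$ and $\eta\in(0,1)$ there is $\lambda>0$ with the following
property. If $\sigma,T\ge2$ and $T^k<\sigma^{\lambda\ell}$, then we can
compute, in time polynomial in $\sigma^\ell$, a list of $T$ words of length
$\ell$ over $\sigma$ symbols such that every sublist $S$ of $j\le k$ words,
$j\ge1$, satisfies
\[
\bigl|\,d(S)-(1-\sigma^{1-j})\ell\,\bigr|\le2\eta\ell .
\]
\end{Lemma}
\begin{proof}
We choose the words one at a time. For each nonempty set of at most $k-1$
earlier words, let $A$ be the set of positions where they all agree. We
require the number of positions of $A$ where the new word agrees with them to
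be within $\eta\ell$ of $|A|/\sigma$. By induction on $j$, any $j\le k$ words
then agree in $\sigma^{1-j}\ell$ positions, up to an error of
$2\eta\ell/\sigma+\eta\ell\le2\eta\ell$.

We bound the probability that a uniformly random word violates a given
requirement. Let $\sigma_0=4^{1/\eta}\ge1/\eta$. If $\sigma\ge\sigma_0$, then
$|A|/\sigma\le\eta\ell$, so a violation needs more than $\eta\ell$
agreements. This has probability at most
$2^\ell\sigma^{-\eta\ell}\le\sigma^{-\eta\ell/2}$. If $\sigma<\sigma_0$, the
probability is at most $2e^{-2\eta^2\ell}$ by Hoeffding's inequality. In both
cases it is at most $2\sigma^{-\lambda\ell}$, where
$\lambda=\min\{\eta/2,\,2\eta^2/\ln\sigma_0\}$.

There are at most $T^{k-1}$ requirements, and
$2T^{k-1}\sigma^{-\lambda\ell}<1$. So a suitable word exists, and exhaustive
search finds it.
\end{proof}

\begin{Theorem}
\label{thm:shape}
For every $k\ge3$ there is $\varepsilon>0$ with the following property. Let
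$\sigma(n),m(n)\ge2$ be integer functions computable in time polynomial in
$n$, such that $\sigma(n)^{m(n)}\ge n^\gamma$ for some $\gamma>0$ and all
large $n$. Then $k$-AP is NP-hard to approximate within $1+\varepsilon$ on
tables with $n$ rows, at most $m(n)$ columns and at most $\sigma(n)$ symbols.
\end{Theorem}
\begin{proof}
We may assume $\gamma\le1$. Take $\Gamma$, $N$ and $\delta$ from
Lemma~\ref{lem:gap}, with $N$ large. Let $\beta=2^{1-k}$ and
$\eta=\beta\delta/12$, and take $\lambda$ from Lemma~\ref{lem:code}. Add to
$\Gamma$ one isolated \emph{padding edge}. The resulting graph has
$T\le2N+2$ vertices.

Let $n$ be a fixed power of $N$ such that $n\ge N+k$ and
$T^k<n^{\lambda\gamma/3}$. Put
\[
\sigma=\min\{\sigma(n),n\},\qquad
\ell=\min\{\lfloor m(n)/2\rfloor,\lceil\log_\sigma n\rceil\}.
\]
Then $n^{\gamma/3}\le\sigma^\ell\le n^2$, so Lemma~\ref{lem:code} gives a
word for each vertex in polynomial time. The row of an edge is the word of
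its left endpoint followed by the word of its right endpoint. The table
consists of one row for each original edge and $n-N$ copies of the row of the
padding edge. Let $s=1-\sigma^{1-k}$.

In case (Y), we use the stars of the partition as clusters, and put the
padding rows in a cluster of cost zero. The total cost is at most
$(s+2\eta)\ell N$.

In case (N), consider a cluster $S$ that contains an original edge. If its
edges have a common endpoint, then they are all original, and they have at
least $k$ distinct other endpoints. Hence $d(S)\ge(s-2\eta)\ell$. Otherwise
they have at least two left endpoints and at least two right endpoints, so
\[
d(S)\ge(2-2/\sigma-4\eta)\ell\ge(s+\beta-4\eta)\ell .
\]
The last inequality holds because $1-2/\sigma+\sigma^{1-k}$ equals $\beta$
for $\sigma=2$, and exceeds $1/3>\beta$ for $\sigma\ge3$. At least $\delta N$
original edges lie in clusters of the second kind. So every solution costs at
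least $(s-4\eta+\beta\delta)\ell N=(s+8\eta)\ell N$.

The ratio between the two bounds exceeds $1+3\eta$, and we can take
$\varepsilon=3\eta$.
\end{proof}

\section{Algorithms for Tables with Few Columns}
\label{sec:alg}

In this section we use the formulation of $k$-AP by patterns. For a fixed
order of the columns, a \emph{prefix pattern} is a pattern whose $*$'s form a
suffix. A \emph{prefix solution} is one that uses only prefix patterns.

\begin{Lemma}
\label{lem:prefix}
A prefix solution of minimum cost can be computed in polynomial time, with
$k$ and $m$ part of the input.
\end{Lemma}
\begin{proof}
The prefix patterns that match some row are the nodes of the trie of the
rows. A row must be assigned to a node on the path from its leaf to the root.
Let $F(u,j)$ be the minimum cost of assigning all but $j$ of the rows below
$u$ to nodes of the subtree rooted at $u$, so that each node receives no row
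or at least $k$ rows. The identity of the $j$ remaining rows is irrelevant,
since every ancestor of $u$ matches all of them. Let $F'(u,j)$ be the same
minimum when $u$ itself receives no row. Infeasible entries are infinite.

At a leaf, $F'(u,j)$ is zero if $j$ is the multiplicity of the row, and
infinite otherwise. At an inner node with children $u_1,\dots,u_p$, it is the
minimum of $\sum_iF(u_i,j_i)$ over $j_1+\dots+j_p=j$, which we compute by
adding one child at a time. Finally,
\[
F(u,j)=\min_{i=0\text{ or }i\ge k}
\bigl\{F'(u,j+i)+i\,(m-\mathrm{depth}(u))\bigr\}.
\]
The optimum is $F(\mathrm{root},0)$.
\end{proof}

\begin{Theorem}
\label{thm:alg}
With $k$ and $m$ part of the input, $k$-AP can be approximated in polynomial
time within $(m+1)/2$. In particular, AP(2) can be approximated within $3/2$.
\end{Theorem}
\begin{proof}
Apply Lemma~\ref{lem:prefix} to each of the $m$ cyclic shifts of the column
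order, and return the best solution.

For the analysis, fix a shift and number the columns $1,\dots,m$ from the
right. Assign each cluster $S$ of an optimal clustering to its longest common
prefix. This is a feasible prefix solution. Each row of $S$ pays at most the
sum of the numbers of the $d(S)$ columns that are not constant on $S$. Over
the $m$ shifts, the average number of each column is $(m+1)/2$. So the
average cost of these prefix solutions is at most $\frac{m+1}2\opt(R)$.
\end{proof}

Exact algorithms are known when the number of columns and all the domains are
small \cite{Ber,BW,CPS}. The next one allows one domain to be arbitrary.

\begin{Theorem}
\label{thm:exact}
Suppose that column $i$ contains $\sigma_i$ distinct symbols, and let
$D=\prod_{i=2}^m(\sigma_i+1)$. Then $k$-AP can be solved in time
$(k+1)^{O(D)}(nm)^{O(1)}$.
\end{Theorem}
\begin{proof}
Group the rows into blocks according to their first symbol. We process the
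rows block by block, and choose a matching pattern for each row in turn. In
the block of a symbol $a$, only $2D$ patterns can be used: the $D$ that start
with $a$ and the $D$ that start with $*$.

A \emph{state} records how many rows each of these patterns has received,
with the counts truncated at $k$. For each of the $(k+1)^{2D}$ states we keep
the minimum cost of reaching it. At the end of the block of $a$, we discard
the states in which a pattern starting with $a$ has a count other than $0$ or
$k$. These patterns match no later row, so we reset their counters for the
next block. After the last block we apply the same test to the patterns
starting with $*$. The assignments that pass all the tests are exactly the
feasible ones.
\end{proof}

\begin{Corollary}
Fix $k\ge3$.
\begin{enumerate}
\item Fix the number of columns, and let the domain of each column be either
of fixed size or unrestricted. Then $k$-AP is in P if at most one domain is
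unrestricted, and is APX-complete otherwise.
\item If $\sigma(n)\ge2$ and $\sigma(n)^{m(n)}=n^{o(1)}$, then $k$-AP on
tables with at most $m(n)$ columns and $\sigma(n)$ symbols can be solved in
time $2^{n^{o(1)}}$. So it is not NP-hard unless the Exponential Time
Hypothesis fails.
\end{enumerate}
\end{Corollary}
\begin{proof}
If at most one domain is unrestricted, put its column first. Then $D$ is a
constant and Theorem~\ref{thm:exact} applies. Otherwise, hardness follows from
Theorem~\ref{thm:apx} by making all but two unrestricted columns constant,
and membership in APX follows from Theorem~\ref{thm:alg}. The second
statement follows from Theorem~\ref{thm:exact}, since
$D\le\sigma(n)^{2m(n)}$.
\end{proof}

\end{document}
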